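# Recovering a Generic Additive Tensor Autoregression from One Aggregated, Noisy Snapshot in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of tensor autoregressions regress each observation on its predecessor, so they need data recorded at the frequency of the dynamics. We show that the additive model can be learned without observing any transition. We consider a stable Gaussian three-way model whose dimensions are all of order $d$ and whose innovation covariance is an unknown Kronecker sum or product. Each transition matrix is an arbitrary bounded matrix plus a random matrix with independent entries, which may be sparse and of small fixed size. We observe $n\ge1$ tensors without time stamps. Each is an unknown weighted sum of a bounded number of consecutive periods, plus Gaussian measurement error whose unknown covariance has bounded Kronecker rank. With probability tending to one as $d\to\infty$, a polynomial-time estimator recovers the three transition matrices, up to a common sign and scalar shifts, with squared Frobenius error $O(1/n)$. Their squared norms are of order $d$, so one snapshot gives consistency. The rate is optimal even for an observer of the ordered, unaggregated, noiseless data. The constants of the algorithm come from a compactness argument and are not explicit.

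## 1 Introduction

Many high-dimensional time series in economics, transport and neuroscience consist of arrays. Regularized vector autoregressions [1] flatten the array, whereas the bilinear model of [2] and the multilinear model of [3] give each mode its own transition matrix. Additive models [4] sum the effects of the modes instead of multiplying them. Ghosh, Chakraborty and Roy [5] develop the three-way additive model with low-rank plus sparse transition matrices, and give error bounds in terms of the length of the series. Their aim is to read off the directed temporal effects along each mode separately.

All of these methods assume that the recorded series is the one that obeys the autoregression. This assumption meets three difficulties.

(a) **Records are often aggregates.** The application in [5] uses monthly totals of taxi trips, although demand presumably responds much faster. Aggregation and subsampling distort Granger causality [6]. The identification results of [7, 8] need non-Gaussian errors and the joint law of successive records. The recent work [9] identifies the latent frequency of an autoregression, again from a recorded series.

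(b) **Successive records may not exist.** Then only the equilibrium law is available. A Gaussian autoregression with transition matrix $A$ and stationary covariance $\Gamma$ has the same equilibrium law as the one with transition matrix $A\Gamma^{1/2}O\Gamma^{-1/2}$, for every orthogonal $O$. The closest earlier work removes this ambiguity by prescribing the graph. Young, Yeung and Raftery [10] assume a special sparsity pattern and a known noise covariance. Dettling et al. [11] treat known graphs without two-cycles in continuous time. Recke et al. [12] obtain generic identifiability for known acyclic graphs from non-Gaussian cumulants.

(c) **There may be only one array.** The results in (b) concern the population law or a growing number of replicates. A Kronecker-sum precision matrix can be estimated from one tensor [13], but it describes undirected, contemporaneous dependence.

In this paper we show that additivity over three modes overcomes all three difficulties at once, for generic transition matrices. Genericity is meant in the sense of smoothed analysis [14]: each transition matrix contains a random component with independent entries. The deterministic components are unrestricted, and the model may lie anywhere in a uniformly stable region. The graph, the aggregation weights and both noise covariances are unknown. One aggregated and noisy tensor then determines the directed dynamics up to sign, in polynomial time and at the rate attainable from the underlying ordered observations.

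The estimator rests on one fact. At the true $A$, the Lyapunov residual $\Gamma-A\Gamma A^\top$ has bounded rank along every mode, whatever the nuisance parameters are. We prove that, among the matrices passing one further test, only $\pm A$ have this property, and that the property is stable uniformly in the dimension. The proof uses Voiculescu's dual systems [15] and the singularity of a Bessel function at the origin. The use of a third mode to separate the components of a mixture is in the spirit of [16].

Section 2 describes the observations and the estimator. Section 3 states the upper and lower bounds, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Additive Tensor Autoregression Observed through Snapshots

Let $\mathcal Y_t\in\mathbb R^{d_1\times d_2\times d_3}$ be the stationary solution of $\mathcal Y_t=\sum_{k=1}^3\operatorname{fold}_k[B_kY_{t-1(k)}]+\mathcal E_t$, where $Y_{t(k)}$ is the mode-$k$ matricization. Its vectorization $y_t$ has length $N=d_1d_2d_3$ and satisfies

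$$y_t=Ay_{t-1}+e_t,\qquad A=B_1\otimes I\otimes I+I\otimes B_2\otimes I+I\otimes I\otimes B_3, \tag{2.1}$$

where the $e_t$ are independent $N(0,\Sigma)$. We call such a matrix *additive* and write $A=B_1\oplus B_2\oplus B_3$. The data are

$$x_i=\sum_{s=0}^pw_sy_{t_i-s}+u_i,\qquad i=1,\dots,n. \tag{2.2}$$

The times $t_i$ are distinct and unknown, and the weights are unknown with $\sum_sw_s^2=1$. The errors $u_i$ are independent $N(0,\Omega)$ and independent of the process.

This scheme covers point sampling, totals over a period, and innovations that follow a scalar moving average. It also covers the difference of two consecutive totals, which removes arbitrary cell-specific means.

Put $\gamma_h=\sum_sw_sw_{s+h}$. Each $x_i$ has covariance $\Gamma=G+\Omega$, where

$$G-AGA^\top=\Sigma+\sum_{h=1}^p\gamma_h\big(A^h\Sigma+\Sigma (A^\top)^h\big). \tag{2.3}$$

Let $\tau$ be the normalized trace and $\|\cdot\|$ the spectral norm. Write $|X|=\tau(X^*X)^{1/2}$ and $|X|_1=\tau((X^*X)^{1/2})$.

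The matrix $A$ determines the $B_k$ only up to multiples of $I$ that sum to zero. The *components* $X_1,X_2,X_3$ of an additive matrix $X$ are the unique summands with equal normalized traces. They satisfy

$$\|X_k\|\le2\|X\|,\qquad \sum_k|X_k|^2\le|X|^2\le3\sum_k|X_k|^2 .$$

Our targets are the components $A_k$ of $A$. Off the diagonal, $A_k$ equals $B_k$.

For an $N\times N$ matrix $Z$, set $Z[X_1,X_2,X_3]=\tau((X_1\otimes X_2\otimes X_3)^*Z)$. Leaving slot $k$ open gives a $d_k\times d_k$ matrix, called a *mode-$k$ slice*. Given distinct modes $(k,l,m)$, we write $Z[\cdot,X,W]$ for the mode-$k$ slice with $X$ in mode $l$ and $W$ in mode $m$. The *mode-$k$ rank* of $Z$ is the dimension of the span of these slices.

Under Assumption 3.3 below, the slices of the right side of (2.3) span at most $4p+2$ dimensions. Those of $\Omega-A\Omega A^\top$ span at most $4p$. Hence

$$\Gamma-A\Gamma A^\top\ \text{ has all mode ranks at most } r:=8p+2. \tag{2.4}$$

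### 2.1 Estimation of the parameters

The estimator uses only $\hat\Gamma=n^{-1}\sum_ix_ix_i^\top$. The constant $K$ and the stability margin $\rho$ below are those of Section 3, and $M$ is the constant of Lemma A.1. Let $\operatorname{clip}_R$ be the Frobenius projection onto $\{\|X\|\le R\}$.

We first build test matrices from the data. Given distinct modes $(k,l,m)$ and a matrix $W$ in mode $m$, let $X_1,X_2,\dots$ be the leading right singular vectors of the map $X\mapsto\hat\Gamma[\cdot,X,W]$, normalized in $|\cdot|$. Form the matrices

$$\operatorname{clip}_{M|W|}\hat\Gamma[\cdot,X_i,W],\qquad i\le J .$$

In round one we do this for every ordering of the modes with $W=I$. In round two, $W$ ranges over the round-one matrices of mode $m$. We then define the following families, whose sizes depend only on $J$.

- $\mathcal W_k(J)$ consists of the mode-$k$ matrices from both rounds.
- $\mathcal T_k(J)$ consists of $I$ and all products of at most $J$ members of $\mathcal W_k(J)$ and their transposes.
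- $\langle\mathcal W_k(J)\rangle$ and $\langle\mathcal T_k(J)\rangle$ consist of the linear combinations of these families whose coefficients are fractions with numerator and denominator at most $J$ in absolute value.

For each cyclic ordering $(k,l,m)$, consider the linear map that sends the coordinate vector of $W\in\mathcal T_l(J)$ to the list $(Z[\cdot,W,W'])_{W'\in\mathcal T_m(J)}$. Let $D_{J,r}(Z)$ be the largest, over the three orderings, of the $(r+1)$th singular value of this map. It increases with $J$, and it vanishes if $Z$ has mode ranks at most $r$. Weyl's inequality gives

$$D_{J,r+r'}(Z+Z')\le D_{J,r}(Z)+D_{J,r'}(Z').$$

**Algorithm 1.** The input is $\hat\Gamma$ and a noise level $\eta$. The constants $j,J_1,\dots,J_j,J',J,\delta_0,C_1$ are fixed in the Appendix.

*Step 1 (coarse search).* Find $A'=B_1'\oplus B_2'\oplus B_3'$, with $B_k'\in\operatorname{clip}_{2K}\langle\mathcal T_k(J')\rangle$, that passes two tests.

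1. $|\tau(A')|\le(1+\rho)/2$ and $D_{j,r}(\hat\Gamma-A'\hat\Gamma A'^\top)\le1/j$.
2. For each $k$ and $i\le j$, there are $X_W\in\langle\mathcal W_k(J_i)\rangle$ such that the array with columns $B_k'W-X_W$, $W\in\mathcal W_k(i)$, has $(r+1)$th singular value at most $2/i$. Columns are measured in $|\cdot|$.

Set $\delta=\delta_0$.

*Step 2 (refinement).* While $\delta\ge C_1\eta$, minimize

$$D_{J,r}\Big(\hat\Gamma-A'\hat\Gamma A'^\top-\Delta\hat\Gamma A'^\top-A'\hat\Gamma\Delta^\top-\sum_kT_k\hat\Gamma\Big) \tag{2.5}$$

to accuracy $O(\eta)$, and replace $(A',\delta)$ by $(A'+\Delta,\delta/2)$. The minimum is over additive $\Delta$ and completely positive maps $T_k(X)=\sum_iV_iXV_i^\top$ acting on mode $k$, subject to

$$|\Delta|\le\delta,\quad\|A_k'+\Delta_k\|\le12K,\quad \|T_k(I)\|,\|T_k^*(I)\|\le(24K)^2,\quad\tau(T_k(I))\le\delta^2 .$$

*Output.* $\hat A=A'$. If Step 1 finds no candidate, output zero.

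The map $T_k$ stands in for $X\mapsto\Delta_kX\Delta_k^\top$. This term cannot be dropped, because an error that is small in $|\cdot|$ can have large spectral norm.

Step 1 examines a bounded number of candidates. In Step 2, each $(r+1)$th singular value is a minimum of operator norms over projections of corank $r$ on a space of bounded dimension. These projections have an $\eta$-net of size $\eta^{-O(1)}$. Once the projections are fixed, (2.5) is a semidefinite program in $\Delta$ and the Choi matrices of the $T_k$. The running time is therefore polynomial in $n$, $N$ and $1/\eta$.

## 3 Theoretical Results

We first bound the error for a fixed realization of the data, and then verify the conditions of that bound with high probability. Throughout, $K\ge2$, $\rho\in(0,1)$, $p\ge0$ and a sequence $\theta_d\to0$ are fixed.

**Random idiosyncratic components.** Some condition on the transition matrices is necessary. For instance, if $\Sigma=I$ and $A$ is normal, then $A$ and $A^\top$ give the same $\Gamma$. We retain the decomposition of [5] into a baseline and an idiosyncratic part, and let the second part be random, as in the simulations there.

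**Assumption 3.1.** $B_k=L_k+S_k$, where $L_k$ is deterministic with $\|L_k\|\le K$. The entries of $S_k$ are independent and centered, with variance $v_k^2/d_k$, where $1/K\le v_k\le K$. Their third absolute moments are at most $\theta_d/d$. The $S_k$ are independent of the innovations and the measurement errors.

No rank restriction is placed on $L_k$. Gaussian $S_k$ are allowed. So are sparse $S_k$ whose entries equal $\pm v_k/\sqrt g$ with total probability $g/d_k$, provided the average degree $g$ diverges.

**Shape and stability.** The next condition is the uniform form of a bounded spectral density.

**Assumption 3.2.** $d\le d_k\le Kd$. The process is considered on the event

$$\mathcal S=\{\|S_k\|\le K\text{ for all }k,\ \ \|A^j\|\le K\rho^j\text{ for all }j\ge0\}.$$

Suppose that the baseline model alone is stable with constants $K$ and $\rho'<\rho$. Then $\mathcal S$ has probability tending to one for small fixed $v_k$. This holds for Gaussian $S_k$, and for the sparse example when $g/\log d\to\infty$.

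**Nuisance parameters.** We allow the covariance structure of [5] and that of [3].

**Assumption 3.3.** $\Sigma$, $\Omega$, the weights and the times are deterministic. The matrix $\Sigma$ is a Kronecker sum or Kronecker product of three positive semidefinite matrices, and its eigenvalues lie in $[1/K,K]$. The covariance $\Omega$ is a sum of at most $p$ terms $\Omega_{1,s}\otimes\Omega_{2,s}\otimes\Omega_{3,s}$ with $\|\Omega_{k,s}\|\le K$.

**Additional notation.** Let $\bar\Sigma_k=\Sigma[\cdot,I,I]$ be the mode-$k$ marginal, so that $\bar\Sigma_k\succeq I/K$. Both forms of $\Sigma$ lie in $\bigotimes_k\operatorname{span}(I,\bar\Sigma_k)$, with bounded coefficients. Define

$$\|Z\|_\circ=\max_m\ \sup\big\{|Z[X_1,X_2,X_3]|:\ \|X_m\|\le1,\ |X_k|\le1\text{ for }k\ne m\big\},$$

with the supremum over real matrices. Let $\mathcal D_k=(L_k,\bar\Sigma_k,\Omega_{k,1},\dots,\Omega_{k,p})$, and let $c$ be a standard circular element that is $*$-free from these matrices. Enumerate the $*$-monomials as $P_1,P_2,\dots$ and put

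$$\mathfrak f=\sum_{k,i}2^{-i}\min\{1,|\tau P_i(S_k,\mathcal D_k)-\tau P_i(v_kc,\mathcal D_k)|\}.$$

This measures the distance from asymptotic freeness. The *defect* of a realization is $\mathfrak d=d^{-1}+\eta+\mathfrak f$.

**Lemma 3.1.** *There are constants for Algorithm 1 and numbers $\varepsilon_0,C>0$, depending only on $K,\rho,p$, with the following property. Under Assumptions 3.1–3.3, every realization in $\mathcal S$ with $\|\hat\Gamma-\Gamma\|_\circ\le\eta$ and $\mathfrak d\le\varepsilon_0$ satisfies*

$$\min_{s=\pm1}|\hat A-sA|\le C\eta .$$

**Theorem 3.1.** *Under Assumptions 3.1–3.3, run Algorithm 1 with $\eta=C_2/\sqrt{nd}$, where $C_2$ is the constant of Lemma A.2. Its running time is polynomial in $n$ and $d$. There is $C=C(K,\rho,p)$ such that*

$$\mathbb P\Big(\mathcal S\cap\Big\{\min_{s=\pm1}\sum_{k=1}^3\|\hat A_k-sA_k\|_F^2>\frac Cn\Big\}\Big)\longrightarrow0\qquad(d\to\infty),$$

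*uniformly over $n\ge1$ and over all parameters allowed by the assumptions.*

The rate is that of a regression with $d_k$ responses, $d_k$ covariates and $nN/d_k$ observations, since $d_k^3/(nN)\asymp1/n$. Because $\|A_k\|_F^2\asymp d$, a single snapshot gives relative squared error $O(1/d)$.

In the sparse example with $L_k=0$, thresholding $\hat A_k$ misclassifies $O(g)$ off-diagonal entries, out of about $gd_k$ directed edges. One snapshot therefore recovers almost all of the Granger network in each mode.

The sign cannot be identified from one snapshot, because $(A,w_s)$ and $(-A,(-1)^sw_s)$ give the same $\Gamma$.

### 3.1 Optimality of the rate

The snapshots involve at most $n(p+1)$ periods. Observing those periods directly does not improve the rate.

**Theorem 3.2.** *Under Assumptions 3.1–3.3, fix a realization of the $S_k$ in $\mathcal S$. Replace $L_1$ by $L_1+\Delta$, where $\|\Delta\|_F\le(1-\rho)/(2K)$, and suppose that everything except $\Delta$ is known. Suppose that $y_t$ is observed exactly on a known set of at most $n(p+1)$ times. There are $c_0,d_0>0$, depending only on $K,\rho,p$, such that for $d\ge d_0$ every estimator satisfies*

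$$\sup_\Delta\mathbb P_\Delta\Big(\min_{s=\pm1}\sum_k\|\hat A_k-sA_k\|_F^2\ge\frac{c_0}n\Big)\ge\frac12 .$$

*The perturbed models satisfy the assumptions with constants $K+1$ and $(1+\rho)/2$.*

## 4 Discussion

For generic three-way additive models, the loss of time order, unknown aggregation and structured measurement error together cost only a sign and a constant factor. The separate directed effects that motivate the additive model are already present in the cross-section.

The result has limits. The constants, including the exponent of the running time, are obtained by compactness. We thus prove that an efficient estimator exists, but we do not offer a practical one, and we report no experiments. The bound concerns $L_k+S_k$ and does not separate the two parts. It is optimal for unrestricted $L_k$, and known low rank and sparsity may allow better rates. We do not treat non-Gaussian data, very unequal dimensions, or aggregation windows that grow with $d$.

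## Appendix A. Proof of the theoretical results

We work on $\mathcal S$. Constants $C$ depend only on $K,\rho,p$, and constants $C_J$ may also depend on $J$.

### A.1 The covariance and its estimate

Let $\mathsf K_0$ be the modified Bessel function. Put

$$q(\mathsf x,\mathsf y)=1+\sum_{h=1}^p\gamma_h(\mathsf x^h+\mathsf y^h),\qquad\kappa(z)=\tfrac2\pi\mathsf K_0(2|z|),\qquad\nu=q(-\partial_z,-\partial_{\bar z})\kappa .$$

Here $\nu$ is a distribution on $\mathbb C$.

**Lemma A.1.** *We have*

$$G=\int e^{zA}\,\Sigma\,e^{\bar zA^\top}\,\nu(dz). \tag{A.1}$$

*(a) $G$ and $\Gamma$ are integrals of elementary tensors $X_1\otimes X_2\otimes X_3$ with $\int\prod_k\|X_k\|\le M=M(K,\rho,p)$. In particular, $\|\Gamma[\cdot,X,W]\|\le M|X||W|$. Also $|U\Gamma V^\top|\le M|U||V|$ if $U$ and $V$ act on two different modes.*

*(b) Off the origin, $\nu$ is real analytic and not identically zero. For $\operatorname{Re}z>0$ it equals $\tilde\nu(z,\bar z)$, where $\tilde\nu(z,\zeta)$ is holomorphic for $\operatorname{Re}z,\operatorname{Re}\zeta>0$. For fixed $z>0$ and $\zeta\downarrow0$, we have $|\partial_\zeta\tilde\nu|\to\infty$, and both $\tilde\nu$ and $\partial_z\tilde\nu$ are $o(\partial_\zeta\tilde\nu)$.*

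*Proof.* The function $\kappa$ is integrable, is $O(e^{-2|z|})$ at infinity, and has moments $\int z^i\bar z^j\kappa=(i!)^2\mathbf 1\{i=j\}$. Moreover,

$$\prod_k\|e^{zA_k}\|=\|e^{zA}\|\le Ke^{\rho|z|}. \tag{A.2}$$

Expanding the exponentials gives $\int e^{zA}Xe^{\bar zA^\top}\kappa=\sum_jA^jX(A^\top)^j$. Take for $X$ the right side of (2.3), which is a bounded sum of bounded elementary tensors. This proves (a), and integration by parts gives (A.1).

For (b), let $k_h(z,\zeta)=\int_0^\infty s^{h-1}e^{-zs-\zeta/s}ds$. Then $\kappa(z)=k_0(z,\bar z)/\pi$, while $-\partial_zk_h=k_{h+1}$ and $-\partial_\zeta k_h=k_{h-1}$. So we may take $\tilde\nu=\pi^{-1}\sum_{|h|\le p}\gamma_{|h|}k_h$, with $\gamma_0=1$.

As $\zeta\downarrow0$, the function $k_h$ is bounded for $h>0$, of order $\log(1/\zeta)$ for $h=0$, and of order $\zeta^{h}$ for $h<0$. Let $p'$ be the largest index with $\gamma_{p'}\ne0$. Then $\partial_\zeta\tilde\nu$ has order $\zeta^{-p'-1}$, which dominates $\tilde\nu$ and $\partial_z\tilde\nu$. ∎

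**Lemma A.2.** *There is $C_2=C_2(K,\rho,p)$ such that, given the $S_k$, we have $\|\hat\Gamma-\Gamma\|_\circ\le C_2/\sqrt{nd}$ with probability at least $1-e^{-d}$. Also $\mathfrak f\mathbf 1_{\mathcal S}\to0$ in probability, uniformly in the parameters.*

*Proof.* The spectral density of the filtered process is bounded and the times are distinct. Hence $x=(x_1,\dots,x_n)$ has covariance at most $CI$. Let $x'$ be an independent copy. Then $g=(x+x')/\sqrt2$ and $h=(x-x')/\sqrt2$ are independent copies of $x$, and $xx^\top-x'x'^\top=gh^\top+hg^\top$. By Jensen's inequality, it suffices to bound the $L^d$ norm of $\|n^{-1}\sum_ig_ih_i^\top\|_\circ$.

Let $\|h_i\|_{\rm inj}$ be the maximum of the tensor $h_i$ over products of three unit vectors. A net argument bounds its $L^d$ norm by $C\sqrt d$. Suppose $|X_1|,|X_2|\le1$ and $\|X_3\|\le1$. Singular value decompositions of $X_1$ and $X_2$ give

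$$\|(X_1\otimes X_2\otimes X_3)h_i\|_2^2\le d_1d_2\|h_i\|_{\rm inj}^2 .$$

Given $h$, each value of the trilinear form is thus Gaussian, with variance at most $Cd^2(nN)^{-2}\sum_i\|h_i\|_{\rm inj}^2$.

Take $1/6$-nets of the three unit balls in their own norms. Their product has $e^{Cd^2}$ points, and the supremum is at most twice the maximum over it. The required $L^d$ norm is therefore at most $Cd\cdot d\sqrt{nd}/(nN)\le C/\sqrt{nd}$. Markov's inequality proves the first claim.

For the second claim, pass to subsequences along which $v_k$ and the $*$-moments of $\mathcal D_k$ converge. For Gaussian $S_k$, the claim is asymptotic freeness: a normalized Gaussian matrix converges in $*$-moments, in probability, to a circular element free from any bounded deterministic family with convergent $*$-moments. See [17], and [18] for real matrices.

In general we use Lindeberg's replacement method [19]. Let $F$ be the normalized trace of a fixed word in $\mathcal D_k$, its adjoints, and unitaries $e^{itH}$, where $H\in\{S_k+S_k^\top,\ i(S_k-S_k^\top)\}$. Let $F_\infty$ be its limit in the Gaussian case. By Duhamel's formula, the first three derivatives of $F$ in any one entry of $S_k$ are $O(1/d)$. Replacing all entries by Gaussians therefore changes $\mathbb E|F-F_\infty|^2$ by $O(\theta_d+d^{-1/2})$. On $\mathcal S$, each $H$ is uniformly approximated by trigonometric polynomials in $H$. This gives convergence of the $*$-moments. ∎

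### A.2 The limiting model

The remaining arguments proceed by contradiction, along a sequence of realizations with $\|\hat\Gamma-\Gamma\|_\circ\le\eta$ and $\mathfrak d\to0$. All limits are taken along a free ultrafilter.

Let $\mathcal H_k$ be the Hilbert space ultraproduct of $(\mathbb C^{d_k\times d_k},|\cdot|)$. Sequences bounded in spectral norm act on $\mathcal H_k$ from both sides. Their classes form the tracial ultraproduct $\mathcal M_k$, a finite von Neumann algebra. Its closure $L^2(\mathcal M_k)$ is a proper subspace of $\mathcal H_k$. Limits of real matrices are called real.

Write $b_k$ and $\sigma_k$ for the limits of $A_k$ and $\bar\Sigma_k$, and put $a=b_1\oplus b_2\oplus b_3$. We keep the letters $\Sigma,G,\Gamma,\Omega,\nu$ for their limits. The integrands in Lemma A.1 are equicontinuous and have uniformly small tails. Thus (A.1) persists in $\mathcal H_1\otimes\mathcal H_2\otimes\mathcal H_3$, as do the formulas obtained by multiplying it by the factors used below.

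Fix a mode and drop its index. Let $\mathcal B$ be the unital $*$-algebra generated by the limit of $\mathcal D_k$. Since $\mathfrak f\to0$, we have $b\in vc+\mathcal B$, where $v>0$ and $c$ is circular and free from $\mathcal B$. We use the following spaces.

- $\mathcal A$ is the $*$-algebra generated by $b$ and $\mathcal B$, and $H$ is its closure in $\mathcal H$.
- $\mathcal V^+$ is the closed span of the elements $b^iY$, where $Y$ lies in the algebra generated by $\mathcal B$ and $b^*$.
- $\mathcal P_0$ is the closure of the polynomials in $b$.
- $\mathcal P$ is the set of $X\in L^2(\mathcal M)$ such that $X\pi(b)\in\mathcal P_0$ for some nonzero polynomial $\pi$.

**Lemma A.3.**

*(a) For every nonzero polynomial $\pi$, multiplication by $\pi(b)$ on either side is injective on $L^2(\mathcal M)$. Elements of $\mathcal P$ commute with $b$ and lie in $L^2(W^*(b))$.*

*(b) If $X\in\mathcal H$ and $X\sigma,\ Xb\sigma\in\mathcal V^+$, then $X\in\mathcal P_0$.*

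*(c) Let $\alpha_i,\beta_i\in\mathcal P$, with at least one of each pair bounded, and let $\xi_i\in\mathcal B$. If the finite sum $\sum_i\alpha_i\xi_i\beta_i^*$ vanishes, then $\sum_i\alpha_i\otimes\xi_i\otimes\beta_i^*=0$.*

*(d) Let $\mu$ be a distribution on $\mathbb C$ with values in a finite-dimensional subspace of $\mathcal B$. Suppose it is a finite sum of derivatives of measures that integrate $e^{\epsilon|z|}\|e^{zb}\|^2$ for some $\epsilon>0$. If $\int e^{zb}\mu(dz)e^{\bar zb^*}=0$, then $\mu=0$.*

Part (a) is a simple case of the absence of zero divisors [21].

*Proof.* We use the standard Fock model of a free circular element [20]:

$$H=\bigoplus_{j\ge0}L^2(\mathcal B)\otimes\big(\mathbb C^2\otimes L^2(\mathcal B)\big)^{\otimes j},\qquad c=\ell_1+\ell_2^*,\qquad \ell_iX=1\otimes e_i\otimes X .$$

Here $\mathcal B$ acts on the leftmost factor. Define a bounded operator $\Lambda$ that vanishes on the level $j=0$ and satisfies $\Lambda(X\otimes e_i\otimes\xi)=v^{-1}\mathbf 1\{i=1\}\tau(\xi)X$. It commutes with $\mathcal B$, $\ell_2$, $\ell_1^*$ and $\ell_2^*$. Its commutator with $\ell_1$ is $v^{-1}$ times the projection onto $1$. Therefore $\Lambda$ commutes with left multiplication by $\mathcal B$ and by $b^*$, and

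$$\Lambda1=0,\qquad\Lambda(bX)=b\Lambda X+\tau(X)1. \tag{A.3}$$

This is a dual system in the sense of [15].

For $Q\in\mathcal A$ we have $\Lambda Q\in\mathcal A$. So the following are bounded operators on $H$:

$$\Lambda_QX=\Lambda(XQ)-X\Lambda(Q),\qquad\Theta_QX=b\Lambda_QX-\Lambda_{Qb}X+\tau(XQ)1 .$$

For $Y$ in the algebra generated by $\mathcal B$ and $b^*$, equation (A.3) and a telescoping sum give

$$\Lambda_Q(b^iY)=\sum_{j<i}b^j\,\tau(b^{i-1-j}YQ),\qquad\Theta_Q(b^iY)=b^i\,\tau(YQ). \tag{A.4}$$

(a) Let $\Pi$ and $\Pi'$ be the kernel projections of $b-\lambda$ and its adjoint. They have equal traces. By (A.3), $0=\Lambda((b-\lambda)\Pi)=(b-\lambda)\Lambda\Pi+\tau(\Pi)1$. Multiplying on the left by $\Pi'$ gives $\tau(\Pi)\Pi'=0$, so $\Pi=\Pi'=0$. Factoring $\pi$ proves injectivity.

If $X\pi(b)\in\mathcal P_0$, then $[b,X]\pi(b)=0$. Likewise $(X-\mathsf EX)\pi(b)=0$, where $\mathsf E$ is the conditional expectation onto $W^*(b)$. The remaining claims follow.

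(b) The inverse of $\sigma$ is a norm limit of polynomials in $\sigma$, so $X,Xb\in\mathcal V^+$. By (A.4), each $\Lambda_Q$ maps $\mathcal V^+$ into $\mathcal P_0$. Since $\Lambda b=1$, we obtain $X=\Lambda_1(Xb)-\Lambda_bX\in\mathcal P_0$.

(c) Multiplying by $\pi(b)$ and $\pi(b)^*$, we may assume that $\alpha_i,\beta_i\in\mathcal P_0$. Equation (A.4) extends to $\Theta_Q(\alpha\xi\beta^*)=\alpha\,\tau(\xi\beta^*Q)$. To see this, pass to the limit first in the bounded factor and then in the other. As $Q$ ranges over a dense subset of $H$, we get $\sum_i\alpha_i\otimes\xi_i\beta_i^*=0$. Apply any functional to the first factor, take adjoints, and repeat the argument.

(d) Write $\mu=\sum_i\mu_i\xi_i$ with linearly independent $\xi_i$. Put $f_i(\mathsf x,\mathsf y)=\int e^{z\mathsf x+\bar z\mathsf y}\mu_i(dz)$. For $\mathsf x$ in the convex hull of the spectrum of $b$ we have $|e^{z\mathsf x}|\le\|e^{zb}\|$. So $f_i$ is holomorphic when $\mathsf x$ and $\bar{\mathsf y}$ lie in some convex neighborhood $U$ of the spectrum.

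A holomorphic $f$ on $U$ with $f(b)=0$ vanishes identically. Otherwise it would be a nonzero polynomial times a function with no zeros on the spectrum, contradicting (a).

Applying $\Theta_Q$ to the hypothesis gives $f(b)=0$ for $f(\mathsf x)=\sum_i\tau(\xi_if_i(\mathsf x,b^*)Q)$. Hence $\sum_i\xi_if_i(\mathsf x,b^*)=0$ for every $\mathsf x\in U$. Take adjoints and apply $\Theta_Q$ with $Q$ ranging over a basis dual to the $\xi_i^*$. This gives $f_i\equiv0$. Uniqueness of the Laplace transform gives $\mu_i=0$. ∎

Below we apply (d) to $\nu$ and its derivatives, multiplied by functions obtained by contracting the other two modes, and to point masses. The integrability condition holds in each case by (A.2) and $\rho<1$.

Restore the mode index and define:

- $\mathcal N_k\ni\sigma_k$, the span of the mode-$k$ slices of the limit $\Sigma$;
- $\mathcal V_k$, the closed span of the elements $b_k^i\xi b_k^{*j}$ with $\xi\in\mathcal N_k$;
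- $\mathcal O_k$, the span of the limits of the $\Omega_{k,s}$;
- $\overline{\mathcal W}_k$ and $\overline{\mathcal T}_k$, the closed spans of the limits of all members of $\mathcal W_k(J)$ and $\mathcal T_k(J)$, over all $J$;
- $H_k^0=L^2(W^*(b_k,\sigma_k))$.

**Lemma A.4.** $\mathcal V_k\subset\overline{\mathcal W}_k\subset\mathcal V_k+\mathcal O_k\subset\mathcal V_k^+$, *and* $H_k^0\subset\overline{\mathcal T}_k$.

*Proof.* By Lemma A.1(a), clipping does not move an estimated slice away from the corresponding true slice. So every limit of a member of $\mathcal W_k(J)$ is a slice of $\Gamma$. It lies in $\mathcal V_k+\mathcal O_k$ by (A.1).

The map $X\mapsto\Gamma[\cdot,X,W]$ has bounded Hilbert–Schmidt norm. The $(J+1)$th singular value of its estimate is therefore $O(J^{-1/2}+\eta)$. Thus the closed span of the matrices produced from a given $W$ contains the whole range of the limiting map.

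For $\omega\in\mathcal H_k$, write $\psi_\omega(z)(\xi)=\langle e^{zb_k}\xi e^{\bar zb_k^*},\omega\rangle$. Suppose that $\Gamma[\omega,\cdot,W]=0$. Apply Lemma A.3(d) in the open mode, where $\Omega$ contributes only a point mass at the origin. By Lemma A.1(b) and continuity,

$$(\psi_\omega(z)\otimes\mathrm{id}\otimes\psi_W(z))\Sigma=0\qquad\text{for all }z. \tag{A.5}$$

Take $W=1$ and $z=0$, and apply $\tau$. This shows that any $\omega$ orthogonal to the round-one matrices of mode $k$ is orthogonal to $\sigma_k$. So $\sigma_k$ lies in their closed span, for every $k$.

Now let $\omega\perp\overline{\mathcal W}_1$. By the two rounds, linearity and continuity, (A.5) holds for $W=1$ and $W=\sigma_3$. For small $z$, the functionals $\psi_1(z)$ and $\psi_{\sigma_3}(z)$ separate the points of $\operatorname{span}(1,\sigma_3)\supset\mathcal N_3$. Hence $\psi_\omega(z)$ vanishes on $\mathcal N_1$ for small $z$. Differentiating at zero gives $\omega\perp\mathcal V_1$. The other modes are symmetric.

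Finally, $\overline{\mathcal T}_k$ is the $L^2$ space of a von Neumann subalgebra of $\mathcal M_k$. It contains the bounded elements $\sigma_k$ and $b_k\sigma_k$, so that subalgebra contains $\sigma_k$ and $b_k$. ∎

**Lemma A.5.** *Let $a'=b_1'\oplus b_2'\oplus b_3'$ be real, with $b_k'\in\mathcal P_k$.*

*(a) If the $b_k'$ are bounded, $|\tau(a')|<1$, and $G-a'Ga'^*$ has finite mode ranks, then $a'=\pm a$.*

*(b) If $a'Ga^*+aGa'^*$ has finite mode ranks, then $a'=0$.*

*Proof.* Make $\mathcal H_k$ a module over $\mathbb C[\mathsf x_k,\mathsf y_k]$ by letting $\mathsf x_k$ multiply by $b_k$ on the left and $\mathsf y_k$ by $b_k^*$ on the right. Put $\mathsf x=\sum_k\mathsf x_k$ and $\mathsf y=\sum_k\mathsf y_k$. Then (2.3) reads $(1-\mathsf{xy})G=q(\mathsf x,\mathsf y)\Sigma$.

Let $\Xi$ be the tensor in the statement. Having finite mode ranks, it lies in the algebraic tensor product. Since $b_k'$ commutes with $b_k$,

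$$(1-\mathsf{xy})\Xi=q(\mathsf x,\mathsf y)\Xi_0, \tag{A.6}$$

where $\Xi_0$ is defined like $\Xi$, with $\Sigma$ in place of $G$.

By Lemma A.3(a), $\mathcal P_k$ is a torsion-free $\mathbb C[\mathsf x_k]$-module. Choose any module map $\chi_k:\mathcal P_k\to\mathbb C(\mathsf x_k)$ with $\chi_k(1)=1$. By Lemma A.3(c), the rule

$$\phi_k(\alpha\xi\beta^*)=\chi_k(\alpha)(\mathsf x_k)\ \tau(\xi)\ \overline{\chi_k(\beta)}(\mathsf y_k)$$

defines a module map on the span of the products considered there. The bar conjugates coefficients. A fraction field is an injective module, so $\phi_k$ extends to a module map $\mathcal H_k\to\mathbb C(\mathsf x_k,\mathsf y_k)$.

Apply $\phi_1\otimes\phi_2\otimes\phi_3$ to (A.6). Every denominator is a product of polynomials that each involve one mode. None is divisible by the irreducible polynomial $1-\mathsf{xy}$. Neither is $q$, since $q(\mathsf x,1/\mathsf x)$ has constant term one.

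Put $f_k=\chi_k(b_k')$, $f=\sum_kf_k(\mathsf x_k)$ and $\bar f=\sum_k\bar f_k(\mathsf y_k)$. As $\tau(\Sigma)>0$, on the quadric $\mathsf{xy}=1$ we obtain

$$f\bar f=1\quad\text{in case (a)},\qquad f\mathsf y+\mathsf x\bar f=0\quad\text{in case (b)}. \tag{A.7}$$

Fixing generic $\mathsf y_1,\mathsf y_2,\mathsf y_3$ shows that $f$ is constant on generic planes $\mathsf x=\text{const}$. Hence $f_1'(\mathsf x_1)=f_2'(\mathsf x_2)=f_3'(\mathsf x_3)$, so the $f_k$ are affine with a common slope $\lambda$.

This holds for every choice of the $\chi_k$. If $b_k'$ and $1$ were independent over $\mathbb C(\mathsf x_k)$, we could have chosen $f_k=\mathsf x_k^2$. They are therefore dependent, and torsion-freeness gives $b_k'=f_k(b_k)$. Thus $a'=\lambda a+\lambda_0$, and both scalars are real because $a'$ is real and $a$ is not scalar.

In case (a), (A.7) becomes $(\lambda\mathsf x+\lambda_0)(\lambda/\mathsf x+\lambda_0)=1$. So $a'=\pm a$ or $a'=\pm1$, and the trace condition excludes the latter. In case (b), it becomes $2\lambda+\lambda_0(\mathsf x+1/\mathsf x)=0$, so $a'=0$. ∎

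### A.3 The two steps of the algorithm

Members of $\mathcal T_k(J)$ have spectral norm at most $C_J$. Therefore

$$D_{J,0}(Z)\le C_J\min(|Z|,\|Z\|_\circ). \tag{A.8}$$

Multiplying $Z$ on either side by additive matrices of bounded norm increases the second bound by at most a constant factor.

**Lemma A.6.** *For every $\delta_0>0$, the constants of Step 1 can be chosen so that, when $\mathfrak d$ is small enough, some candidate passes both tests and every passing candidate satisfies $\min_s|A'-sA|\le\delta_0$.*

*Proof.* *Choice of the $J_i$.* We claim that for each $i$ there is $J_i$ such that, for small enough $\mathfrak d$, two things hold. The matrices $A_k$ pass level $i$ of the second test with threshold $1/i$. Also each $A_k$ is within $1/i$ of $\langle\mathcal T_k(J_i)\rangle$.

Otherwise, take counterexamples with $J_i\to\infty$ and $\mathfrak d\to0$. By Lemma A.4, $b_k\in\overline{\mathcal T}_k$ and $b_k\overline{\mathcal W}_k\subset\overline{\mathcal W}_k+b_k\mathcal O_k$, where $\dim\mathcal O_k\le r$. So both properties hold strictly in the limit, for some fixed rational combinations. They then hold along the ultrafilter, a contradiction.

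*Passing candidates are close to $\pm A$.* Suppose this fails for every $j$. Take counterexamples with $j\to\infty$ and $\mathfrak d\to0$, and let $b_k'$ be the limit of $B_k'$.

For fixed $i$, the limits of the matrices $X_W$ in the second test lie in $\overline{\mathcal W}_k$. Letting $i\to\infty$, we see that the map $W\mapsto b_k'W$, from $\overline{\mathcal W}_k$ to $\mathcal H_k/\overline{\mathcal W}_k$, has rank at most $r$. The space $\overline{\mathcal W}_k$ contains $\pi(b_k)\sigma_k$ for all polynomials $\pi$. Solving at most $2r$ linear equations gives $\pi\ne0$ with

$$b_k'\pi(b_k)\sigma_k,\ \ b_k'\pi(b_k)b_k\sigma_k\ \in\ \overline{\mathcal W}_k\subset\mathcal V_k^+ .$$

By Lemma A.3(b), $b_k'\in\mathcal P_k$. Consequently $G-a'Ga'^*\in H_1^0\otimes H_2^0\otimes H_3^0$.

By the first test and (A.8), the restriction of $\Gamma-a'\Gamma a'^*$ to $\overline{\mathcal T}_1\times\overline{\mathcal T}_2\times\overline{\mathcal T}_3$ has mode ranks at most $r$. The part involving $\Omega$ has finite mode ranks. Since $H_k^0\subset\overline{\mathcal T}_k$, the tensor $G-a'Ga'^*$ has finite mode ranks. Lemma A.5(a) gives $a'=\pm a$, a contradiction.

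*A candidate passes.* Fix $j$ as just obtained. By (2.4) and (A.8), the discrepancy in the first test is at most $C_j(\eta+|A'-A|)$. Also $|\tau(A)|\le\rho$. The singular values in the second test are Lipschitz functions of $B_k'$. So every candidate close enough to $(A_1,A_2,A_3)$ passes when $\mathfrak d$ is small. The first paragraph provides such a candidate if $J'=J_i$ for a large $i$, since clipping cannot increase the distance to $A_k$. ∎

**Lemma A.7.** *For every $K'$ there are $J$ and $\varepsilon_1>0$ with the following property. Let $\mathfrak d\le\varepsilon_1$ and $0<\delta\le\varepsilon_1$. Let $E$ be real and additive with $\delta/2\le|E|\le2\delta$. Let $F_k$ be linear maps on mode $k$ with*

$$|F_kX|\le K'\delta\|X\|,\qquad|F_kX|_1\le K'\delta^2\|X\|.$$

*Then*

$$D_{J,2r}\Big(E\Gamma A^\top+A\Gamma E^\top+\sum_kF_k\Gamma\Big)\ge\varepsilon_1\delta .$$

*Proof.* Take counterexamples with $J\to\infty$ and $\varepsilon_1\to0$, and divide by $\delta$. Then $E/\delta$ has a nonzero real limit $a'=b_1'\oplus b_2'\oplus b_3'$, with $b_k'\in\mathcal H_k$. The maps $F_k/\delta$ have limits, again written $F_k$, from spectrally bounded sequences to $\mathcal H_k$. By the second bound on $F_k$, their values are orthogonal to $\mathcal M_k$. Put

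$$Z=a'Ga^*+aGa'^*+\sum_kF_kG .$$

Replacing $\Gamma$ by $G$ changes ranks by a finite amount. So, for each cyclic $(k,l,m)$, the restriction of $Z$ to $\mathcal H_k\times\overline{\mathcal T}_l\times\overline{\mathcal T}_m$ has finite mode-$l$ rank.

*Contracting the first mode.* Fix $\omega\perp\mathcal V_1^+$. Only the terms containing $b_1'$ or $F_1$ contribute to $Z[\omega,\cdot,\cdot]$, since all the others have their first factor in $\mathcal V_1^+$. Hence $Z[\omega,\cdot,\cdot]$ lies in $H_2^0\otimes H_3^0$ and has finite rank.

In (A.1), multiplication by $a$ on the left replaces $\nu$ by $-\partial_z\nu$. Multiplication by $a^*$ on the right replaces it by $-\partial_{\bar z}\nu$. With $b_{23}=b_2\oplus b_3$, this gives

$$Z[\omega,\cdot,\cdot]=\int e^{zb_{23}}\mu(dz)e^{\bar zb_{23}^*},\qquad\mu=\Psi_0\,\nu-\Psi_1\,\partial_{\bar z}\nu-\Psi_2\,\partial_z\nu .$$

Here $\Psi_0,\Psi_1,\Psi_2$ are entire functions of $(z,\zeta)$, evaluated at $\zeta=\bar z$, with values in $\operatorname{span}(1,\sigma_2)\otimes\operatorname{span}(1,\sigma_3)$. They are obtained by applying to the first mode of $\Sigma$ the functionals that send $\xi$ to

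$$\langle F_1X,\omega\rangle,\quad\langle b_1'X,\omega\rangle,\quad\langle Xb_1'^*,\omega\rangle,\qquad\text{where }X=e^{zb_1}\xi e^{\zeta b_1^*}.$$

*The distribution $\mu$ vanishes off the origin.* Let $\mathcal R$ be the finite-dimensional span of the mode-2 slices of $Z[\omega,\cdot,\cdot]$. Contract mode 2 with any $\omega'\perp\mathcal R$ and apply Lemma A.3(d) in mode 3. We get $(\psi_{\omega'}(z)\otimes\mathrm{id})\mu(z)=0$ for $z\ne0$. Thus $e^{zb_2}\xi e^{\bar zb_2^*}\in\mathcal R$ for every mode-2 slice $\xi$ of $\mu(z)$.

By Lemma A.3(d) for point masses, nonzero elements of this form with distinct $z$ are linearly independent. So $\mu(z)\ne0$ for only finitely many $z\ne0$. By continuity, $\mu(z)=0$ for all $z\neq0$.

*Using the singularity.* A holomorphic function that vanishes on $\zeta=\bar z$ vanishes identically. Hence

$$\Psi_1\partial_\zeta\tilde\nu=\Psi_0\tilde\nu-\Psi_2\partial_z\tilde\nu\qquad(\operatorname{Re}z,\operatorname{Re}\zeta>0).$$

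Fix $z>0$ and let $\zeta\downarrow0$. Lemma A.1(b) forces $\Psi_1(z,0)=0$. Applying $\tau\otimes\tau$ gives $\langle b_1'e^{zb_1}\sigma_1,\omega\rangle=0$ for all $z>0$. Since $\omega\perp\mathcal V_1^+$ was arbitrary, both $b_1'\sigma_1$ and $b_1'b_1\sigma_1$ lie in $\mathcal V_1^+$. Lemma A.3(b) gives $b_1'\in\mathcal P_1$. The same argument applies to the other two modes.

*Conclusion.* Restrict $Z$ to $H_1^0\times H_2^0\times H_3^0$. The terms $F_kG$ disappear. The remaining tensor $a'Ga^*+aGa'^*$ is unchanged by the restriction and has finite mode ranks. Lemma A.5(b) gives $a'=0$, a contradiction. ∎

### Proof of Lemma 3.1

Lemma A.6 supplies a starting point within $\delta_0$ of $A$ or of $-A$. The argument is the same in both cases, so assume the first. We show that a refinement step started from $|A'-A|\le\delta$ ends within $\delta/2$ of $A$.

Every feasible map $T_k(X)=\sum_iV_iXV_i^\top$ satisfies

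$$\|T_kX\|\le C\|X\|,\qquad|T_kX|_1\le\sum_i|V_i|^2\|X\|\le\delta^2\|X\| .$$

Together these give $|T_kX|\le C\delta\|X\|$. The constraints also give $\|T_k^*X\|\le C\|X\|$ and, by the Cauchy–Schwarz inequality, $|T_k^*X|\le C|X|$. So replacing $\hat\Gamma$ by $\Gamma$ changes (2.5) by at most $C_J\eta$, uniformly over the feasible set. Write $R(\Delta,T)$ for the resulting population residual.

The point $\Delta^\circ=A-A'$, $T_k^\circ X=\Delta_k^\circ X\Delta_k^{\circ\top}$ is feasible, and

$$R(\Delta^\circ,T^\circ)=\Gamma-A\Gamma A^\top+\sum_{k\ne l}\Delta_k^\circ\Gamma\Delta_l^{\circ\top}.$$

By (2.4) and Lemma A.1(a), its discrepancy $D_{J,r}$ is at most $C_J\delta^2$. The computed solution $(\Delta,T)$ therefore satisfies $D_{J,r}(R(\Delta,T))\le C_J(\eta+\delta^2)$.

Put $E=A'+\Delta-A$, so that $|E|\le2\delta$. Define

$$F_kX=(T_k-T_k^\circ)X-E_kX\Delta_k^{\circ\top}-\Delta_k^\circ XE_k^\top .$$

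These maps satisfy the bounds of Lemma A.7, with $K'$ depending only on $K$. The difference $R(\Delta^\circ,T^\circ)-R(\Delta,T)$ equals $E\Gamma A^\top+A\Gamma E^\top+\sum_kF_k\Gamma$, apart from terms whose two error factors act on different modes. Those terms are $O(\delta^2)$ in $|\cdot|$. Weyl's inequality gives

$$D_{J,2r}\Big(E\Gamma A^\top+A\Gamma E^\top+\sum_kF_k\Gamma\Big)\le C_J(\eta+\delta^2).$$

We now fix the constants in order. Take $J$ and $\varepsilon_1$ from Lemma A.7. Set $C_1=4C_J/\varepsilon_1$ and $\delta_0=\min\{\varepsilon_1,1/C_1\}$. Take the constants of Step 1 from Lemma A.6 for this $\delta_0$.

For $C_1\eta\le\delta\le\delta_0$, the last display is at most $\varepsilon_1\delta/2$. Lemma A.7 then forces $|E|<\delta/2$. By induction, the algorithm stops after $O(\log(1/\eta))$ steps with $|\hat A-A|\le C_1\eta$. ∎

### Proof of Theorem 3.1

By Lemma A.2, the hypotheses of Lemma 3.1 hold on $\mathcal S$ outside an event whose probability tends to zero uniformly. On the remaining event, for one sign $s$,

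$$\sum_k\|\hat A_k-sA_k\|_F^2\le Kd\,|\hat A-sA|^2\le Cd\,\eta^2=C'/n .$$

The running time was bounded in Section 2.1. ∎

### Proof of Theorem 3.2

Expanding the power of a sum gives $\|(A+E)^j\|\le K(\rho+K\|E\|)^j$. This proves the last assertion. It also shows that the spectral densities of all the perturbed models lie between $C^{-1}I$ and $CI$.

Let $c_1$ be a small constant. By the Varshamov–Gilbert bound, there are $e^{c_2d^2}$ matrices $\Delta$, with zero diagonal and other entries $\pm c_1/(d_1\sqrt n)$, whose pairwise squared Frobenius distances are at least $c_3c_1^2/n$. Here $c_2$ and $c_3$ are absolute constants. Each $\Delta$ satisfies $\|\Delta\|_F\le c_1/\sqrt n$ and changes only the first component of $A$.

Let $V_\Delta$ be the covariance matrix of the observed periods. Its eigenvalues lie in $[C^{-1},C]$. Hence the Kullback–Leibler divergence between two hypotheses is at most $C\|V_\Delta-V_{\Delta'}\|_F^2$. Parseval's identity for the autocovariances and the resolvent identity give

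$$\|V_\Delta-V_{\Delta'}\|_F^2\le Cn(p+1)\,d_2d_3\,\|\Delta-\Delta'\|_F^2\le C'c_1^2d^2 .$$

Choose $c_1$ so that the divergence is at most $c_2d^2/4$, and put $c_0=c_3c_1^2/4$. Any value of the estimator has loss below $c_0/n$ for at most two hypotheses, one for each sign. Fano's inequality with lists of size two gives an error probability of at least $1/2$ once $d\ge d_0$. ∎
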